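# TAILS OF THE CONDITION NUMBER IN RANDOM SAMPLING OF MULTIVARIATE TRIGONOMETRIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample the trigonometric polynomials of degree $M$ in each of $d$ variables at $r\ge D=(2M+1)^d$ independent uniform points. The condition number of the resulting Vandermonde-type matrix is almost surely finite, but its moments are finite only up to a critical order. For fixed $d$, as $M\to\infty$ and $r/D\to1+\alpha>1$, we show that this order is $(\Theta_d(\alpha)+o(1))(2M)^{d-1}$, where $\Theta_d$ is given by an extremal problem for convex functions on the cube. In two variables $\Theta_2(\alpha)=\sqrt{8\alpha}$ for $\alpha\le1/8$ and $\Theta_2(\alpha)=\alpha+7/8$ for $\alpha\ge1/8$. Thus the tail has a phase transition at the oversampling ratio $9/8$.

## 1. Introduction

A trigonometric polynomial of degree $M$ in each of $d$ variables has $D=(2M+1)^d$ coefficients. To recover them from samples at $x_1,\dots,x_r\in[0,1]^d$, one solves a least squares problem with the matrix
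$$\mathcal U_{jk}=e^{2\pi ik\cdot x_j},\qquad 1\le j\le r,\quad k\in[-M,M]^d\cap\mathbb Z^d .$$
Throughout, the $x_j$ are independent and uniformly distributed.

Bass and Gröchenig [1] proved two results about the condition number $\kappa(\mathcal U)$. It is almost surely finite once $r\ge D$, and the probability that it exceeds a fixed threshold greater than $1$ decays exponentially in $r$. Neither result says how bad the exceptional sampling sets are. This matters for averages: under additive Gaussian noise, the reconstruction error has a finite moment of order $s$ exactly when $\kappa(\mathcal U)$ does.

We therefore ask *how many moments a given oversampling ratio provides*. Define
$$\theta(M,r)=\sup\{s\ge0:\mathbb E\,\kappa(\mathcal U)^s<\infty\}.$$
For the Toeplitz-like matrix $\mathcal U^*\mathcal U$ the corresponding number is $\theta/2$. For a real Gaussian $r\times D$ matrix it is $r-D+1$ [4].

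**Description of Results.** Write $\mathbf 1=(1,\dots,1)$. Let $\mathcal K$ be the set of convex Lipschitz functions $u:[0,1]^d\to[0,\infty)$ with $u(\mathbf 1)=0$. For $0<\tau<1$ put
$$J(u)=\int_{[0,1]^d}\sum_{i=1}^d|\partial_iu|\,dx,\qquad \Lambda_d(\tau)=\inf\{J(u):u\in\mathcal K,\ u(\tau\mathbf 1)=1\}.$$
For each $\alpha>0$ there is exactly one $\tau$ with $\tau\Lambda_d(\tau)=\alpha$ (Lemma 2.1). With this $\tau$ we set
$$\Theta_d(\alpha)=\Lambda_d(\tau)=\alpha/\tau. \tag{1}$$

**Theorem 1.1.** *Fix $d\ge1$ and $\alpha>0$. If $M\to\infty$ and $r/D\to1+\alpha$, then*
$$\frac{\theta(M,r)}{(2M)^{d-1}}\longrightarrow\Theta_d(\alpha).$$
*More precisely, for every $\delta>0$ and all large $M$ there are $c,C>0$, depending on $d,M,r,\delta$, such that*
$$c\,x^{-(\Theta_d(\alpha)+\delta)(2M)^{d-1}}\le\mathbb P(\kappa(\mathcal U)>x)\le C\,x^{-(\Theta_d(\alpha)-\delta)(2M)^{d-1}}\qquad(x\ge1).$$

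One checks directly that $\Theta_1(\alpha)=1+\alpha$. We solve the extremal problem completely for $d=2$, and in part for $d\ge3$.

**Theorem 1.2.** *(a) If $d\ge2$ and $0<\alpha\le\frac{d-1}{d!}\,d^{-d/(d-1)}$, then*
$$\Theta_d(\alpha)=\frac{d}{(d-1)!}\Big(\frac{d!\,\alpha}{d-1}\Big)^{1-1/d}.$$
*(b) $\Theta_2(\alpha)=\sqrt{8\alpha}$ for $0<\alpha\le1/8$, and $\Theta_2(\alpha)=\alpha+7/8$ for $\alpha\ge1/8$.*

*(c) $\Theta_3(\alpha)=\alpha+1-e_3$ for $\alpha\ge e_3$, where $e_3=(12+2\sqrt2)/81\approx0.183$.*

The slope of $\Theta_2$ drops from $4$ to $1$ at $\alpha=1/8$, because the extremal sampling sets change shape there. Below the transition, the exponent is attained to leading order when about $2(r-D)$ points collapse to one point. Above it, the exponent is attained when about $D/4$ points lie in a strip of width $\sqrt\varepsilon$ and the others lie in a perpendicular strip of width $\varepsilon$.

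**Earlier Work.** The estimates of [1] were sharpened in [5, 10], where $r$ of order $D\log D$ is shown to give a bounded condition number with high probability. The typical behavior of square random Vandermonde matrices is studied in [17]. These results do not describe the limit $x\to\infty$.

The closest work is Mourtada's [12]. He proves polynomial tail bounds for general matrices with independent rows under a small-ball hypothesis. They require $r/D$ to be large in terms of the small-ball exponent, which here is at most $1/(2M)$, and they do not identify the tail exponent. Gregoratti and Maran [9] show that square matrices with i.i.d. rows have infinite expected condition number.

For $d=1$, Xu and Shen [19] state that the expected squared reconstruction error is infinite. Their argument uses the near collision of two points, which forces a small singular value only if $r\le D$. By Theorem 1.1, this expectation is finite for $\alpha>1$ and large $M$.

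Our proof adapts several ideas from complex geometry, where negative moments of square Vandermonde-type *determinants* occur in Berman's work [2]. We use Demailly's approximation by Bergman kernels [7], and the Hölder argument of Berndtsson and Păun for $L^{2/m}$ extension [3]. We also use degeneration to monomials, in the manner of Demailly–Kollár [8] and de Fernex–Ein–Mustață [6]. The convex function in Section 5 is a finite-degree relative of the Chebyshev transform [18]. The new step is to combine these tools into a metric entropy estimate for the random polynomial that vanishes at $D-1$ sampling points.

Section 2 contains preliminaries, and Section 3 constructs badly conditioned sampling sets. Sections 4 and 5 show that these sets are optimal. Theorem 1.2 is proved in Section 6.

## 2. Sampling Matrices and Convex Functions

Put $n=2M$, $\Gamma=\{0,\dots,n\}^d$, $\mathbf n=n\mathbf 1$ and $\ell=r-D+1$. Let $\Pi_n$ be the space of polynomials $p=\sum_{\beta\in\Gamma}p_\beta z^\beta$, and let $\|p\|$ be the Euclidean norm of the coefficients. For $z\in\mathbb C^d$ let $\omega(z)=\prod_i(1+|z_i|^2)$.

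Constants implied by $\lesssim$ and $\asymp$ may depend on $d,M,r$ and on fixed auxiliary parameters. They never depend on the sampling points, on $\varepsilon$, on $p$, or on the classes introduced in Section 5.

Since $\sqrt r\le\|\mathcal U\|\le\sqrt{rD}$, we have $\kappa(\mathcal U)\asymp1/\sigma_{\min}(\mathcal U)$. The coordinatewise substitution $\xi_j=\tan\pi x_j$ gives
$$\mathcal U=\operatorname{diag}\big(\omega(\xi_j)^{-M}\big)\,V(\xi)\,E,\qquad V(\xi)=(\xi_j^\beta)_{j\le r,\ \beta\in\Gamma}, \tag{2}$$
where $E$ is a fixed invertible matrix.

**Lemma 2.1.** *The map $\tau\mapsto\tau\Lambda_d(\tau)$ is an increasing homeomorphism of $(0,1)$ onto $(0,\infty)$.*

*Proof.* For $u\in\mathcal K$, convexity gives $u\le|\nabla u|_1$ almost everywhere. Jensen's inequality on a cube centered at $\tau\mathbf 1$ then gives $u(\tau\mathbf 1)\le C_\tau J(u)$. Hence
$$1/\Lambda_d(\tau)=\sup_{u\ne0}u(\tau\mathbf 1)/J(u)$$
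is finite, positive, convex and nonincreasing. It tends to $0$ as $\tau\to1$, because $u(\tau\mathbf 1)\le2(1-\tau)u(\frac12\mathbf 1)$ for $\tau\ge\frac12$. ∎

For $0<h<1$ let $u_h(x)=\min\{u(y):y\in[0,1]^d,\ |y-x|_\infty\le h\}$. The choice $y=(1-h)x+h\mathbf 1$ shows that
$$u_h\le(1-h)u\qquad(u\in\mathcal K). \tag{3}$$

**Lemma 2.2.** *Let $0<\lambda<\Lambda_d(\tau)$. There is $h_0>0$ such that for $h\le h_0$, $n\ge1/h_0$ and all $u\in\mathcal K$,*
$$\sum_{\gamma\in\Gamma}(u-u_h)(\gamma/n)\ge\lambda hn^d\,u(\tau\mathbf 1).$$

*Proof.* Otherwise there are counterexamples $u^j$ with $h_j\to0$, $n_j\to\infty$ and $u^j(\tau\mathbf 1)=1$. By (3), their averages over the grid are at most $\lambda$. So each corner cube of side $\rho$ contains a point where $u^j\le C\lambda\rho^{-d}$, for large $j$. By convexity the same bound holds on $[\rho,1-\rho]^d$.

A subsequence therefore converges locally uniformly on the open cube to a convex function $u\ge0$. It satisfies $u(\tau\mathbf 1)=1$ and $u(t\mathbf 1)\le(1-t)/(1-\tau)$ for $t\ge\tau$.

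Let $u$ be differentiable at $x$. Choose $e\in\{\pm1\}^d$ with $-e\cdot\nabla u(x)=|\nabla u(x)|_1$, and put $x^j=\lfloor n_jx\rfloor/n_j$. If $\zeta^j$ is a subgradient of $u^j$ at $x^j+h_je$, then $\zeta^j\to\nabla u(x)$ by [15, Theorem 24.5]. Hence
$$h_j^{-1}(u^j-u^j_{h_j})(x^j)\ge-e\cdot\zeta^j\longrightarrow|\nabla u(x)|_1 ,$$
and Fatou's lemma gives $J(u)\le\lambda$.

The function $\big(u(\rho\mathbf 1+(1-2\rho)x)-u((1-\rho)\mathbf 1)\big)_+$ belongs to $\mathcal K$ and has $J\le(1-2\rho)^{1-d}\lambda$. Its value at $\tau\mathbf 1$ tends to $1$ as $\rho\to0$. Thus $\Lambda_d(\tau)\le\lambda$, a contradiction. ∎

Averaging over permutations of the variables preserves $u(\tau\mathbf 1)$ and does not increase $J$. We may therefore restrict the extremal problem to symmetric $u$. Such a function has a subgradient $-w\mathbf 1$ at $\tau\mathbf 1$, so that $u(\tau\mathbf 1)=1$ implies
$$u(x)\ge1+dw\tau-w\sum_ix_i,\qquad w\ge\frac1{d(1-\tau)}. \tag{4}$$
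The bound on $w$ follows by setting $x=\mathbf 1$.

## 3. Badly Conditioned Sampling Sets

In Sections 3–5, $\tau$ is the number in (1), and $\Theta=\Theta_d(\alpha)$.

**Proposition 3.1.** *The lower bound for $\mathbb P(\kappa(\mathcal U)>x)$ in Theorem 1.1 holds.*

*Proof.* Choose a symmetric $u\in\mathcal K$ with $u(\tau\mathbf 1)=1$ and $J(u)<\Theta+\delta$. After adding a small multiple of $|x-\mathbf 1|_2^2$ and renormalizing, we may assume that $u$ is strictly convex. For $\gamma\in\Gamma$ let $-nw_\gamma$ be a subgradient at $\gamma/n$, bounded by the Lipschitz constant of $u$. Then
$$u(\beta/n)+w_\gamma\cdot\beta>u(\gamma/n)+w_\gamma\cdot\gamma\qquad(\beta\in\Gamma,\ \beta\ne\gamma). \tag{5}$$
By dominated convergence, $n^{1-d}\sum_\gamma|w_\gamma|_1\to J(u)$ as $n\to\infty$.

Fix $n$, let $w$ be as in (4), and label $D-1$ of the points by $\Gamma\setminus\{\mathbf n\}$. Consider the event that

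- the $i$-th coordinate of $\xi_\gamma$ lies in $[\varepsilon^{w_{\gamma,i}},2\varepsilon^{w_{\gamma,i}}]$, for all $i$ and all $\gamma\neq\mathbf n$;
- all coordinates of the other $\ell$ points lie in $[0,\varepsilon^{w/n}]$.

The coordinates are independent Cauchy variables. So, whatever the signs of the $w_{\gamma,i}$, this event has probability $\asymp\varepsilon^{b_n}$ as $\varepsilon\to0$, where
$$b_n=\sum_{\gamma\ne\mathbf n}|w_\gamma|_1+\ell dw/n .$$

We look for a polynomial
$$P(\xi)=\xi^{\mathbf n}+\sum_{\beta\ne\mathbf n}c_\beta\,\varepsilon^{u(\beta/n)}\xi^\beta$$
that vanishes at every $\xi_\gamma$. Divide the equation $P(\xi_\gamma)=0$ by $\varepsilon^{u(\gamma/n)}\xi_\gamma^\gamma$. By (5), the system becomes $(I+o(1))c=o(1)$, uniformly on our event. For small $\varepsilon$ it has a solution with all $|c_\beta|\le1$.

By (4), $|P|\lesssim\varepsilon^{1+dw\tau}$ at the other $\ell$ points. Since $\|P\|\ge1$ and $\omega\ge1$, formula (2) gives $\sigma_{\min}(\mathcal U)\lesssim\varepsilon^{1+dw\tau}$. Thus $\mathbb P(\kappa(\mathcal U)>x)\gtrsim x^{-b_n/(1+dw\tau)}$. Finally, since $\alpha=\tau\Theta$,
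$$\frac{n^{1-d}\,b_n}{1+dw\tau}\longrightarrow\frac{J(u)+dw\tau\,\Theta}{1+dw\tau}<\Theta+\delta .\qquad∎$$

## 4. Reduction to a Random Complex Polynomial

Let $\Delta\subset\mathbb C^d$ be the unit polydisc with normalized Lebesgue measure. For $z\in(\mathbb C^d)^r$ write $\sigma(z)=\sigma_{\min}(V(z))$. The first lemma is the usual comparison of real and complex integrability exponents; see [16].

**Lemma 4.1.** *If $\int_{\Delta^r}\sigma^{-2s}<\infty$, then $\mathbb E\,\kappa(\mathcal U)^s<\infty$.*

*Proof.* Let $\mathcal A_j$ be the vector of $j\times j$ minors of $V$. Then $|\mathcal A_{D-1}|^2/|\mathcal A_D|^2$ is the sum of the inverse squares of the singular values, so
$$\sigma\asymp|\mathcal A_D|/|\mathcal A_{D-1}|. \tag{6}$$
A common dilation of the points only rescales the columns of $V$. Hence $\sigma^{-2s}$ is locally integrable on all of $\mathbb C^{dr}$.

By Hironaka's theorem [11], there is a proper birational morphism $\phi$ from a smooth variety onto affine $dr$-space, defined over $\mathbb R$, with the following property. At every real point there are real local coordinates $y$ such that, on a complex neighborhood,
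$$|\mathcal A_D\circ\phi|\asymp|y^a|,\qquad|\mathcal A_{D-1}\circ\phi|\asymp|y^b|,\qquad|\det\phi'|\asymp|y^c| .$$
Complex integrability of $\sigma^{-2s}$ forces $s(b_i-a_i)+c_i>-1$ for all $i$. These are also the conditions for real integrability of $\sigma^{-s}$ in this chart. By properness, $\sigma^{-s}$ is locally integrable on $\mathbb R^{dr}$.

A common translation of the $x_j$ does not change $\kappa(\mathcal U)$. Near any given configuration we may therefore assume that no coordinate equals $1/2$. Then (2) gives $\kappa(\mathcal U)\asymp1/\sigma(\xi)$ locally, and compactness of the torus finishes the proof. ∎

Call $p\in\Pi_n$ *smooth* if its homogenization of multidegree $\mathbf n$ defines a nonsingular reduced hypersurface in $(\mathbb P^1)^d$. Let $z_1,\dots,z_{D-1}$ be independent and uniform on $\Delta$. Almost surely there is, up to a phase, exactly one $p\in\Pi_n$ with
$$\|p\|=1,\qquad p(z_1)=\dots=p(z_{D-1})=0, \tag{7}$$
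and this $p$ is smooth.

Indeed, these conditions on the points are Zariski open, so it suffices to find one example in $(\mathbb C^d)^{D-1}$. A generic $p$ is smooth by Bertini's theorem, and only its scalar multiples in $\Pi_n$ vanish on its zero set. Hence $p$ is determined by $D-1$ of its zeros.

**Lemma 4.2.** *There is $c_0=c_0(n,d)>0$ such that the random polynomial (7) satisfies*
$$\int_{\Delta^r}\sigma^{-2s}\lesssim\mathbb E\Big[1_{\{|p_{\mathbf n}|\ge c_0\}}\Big(\int_\Delta|p|^{-2s/\ell}\Big)^{\ell}\Big].$$

*Proof.* For a set $I$ of $D-1$ rows of $V$, let $P_I(z)$ be the determinant obtained by appending the row $(z^\beta)_\beta$. Some $I$ has $\|P_I\|\gtrsim|\mathcal A_{D-1}|$, while $|P_I(z_j)|\le|\mathcal A_D|$ for every $j$. With $p_I=P_I/\|P_I\|$, (6) gives
$$\sigma^{-2s}\lesssim\sum_I\prod_{j\notin I}|p_I(z_j)|^{-2s/\ell}.$$
Integration proves the assertion without the indicator.

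There is a point $y\in\{3,\dots,n+3\}^d$ with $|p(y)|\gtrsim1$. Split the expectation according to $y$. On each part apply the coordinatewise map $\zeta=1/(z-y)$ to all variables. It sends $\Delta$ injectively into $\Delta$ with Jacobian $\asymp1$. It replaces $p$ by $\tilde p(\zeta)=\zeta^{\mathbf n}p(y+1/\zeta)$, and
$$\|\tilde p\|\asymp1,\qquad|\tilde p(\zeta)|\asymp|p(z)|,\qquad\tilde p_{\mathbf n}=p(y).$$
This inserts the indicator. ∎

## 5. Asymptotic Estimates of the Moments

We use the Ohsawa–Takegoshi extension theorem [14] in the following form, due to Ohsawa [13].

**Theorem 5.1.** *Let $\psi(z,t)$ be plurisubharmonic on $\mathbb C^k\times\mathbb C$, $k\ge0$. Let $f$ be entire on $\mathbb C^k$ with $\int|f|^2e^{-\psi(\cdot,0)}<\infty$. Then $f$ has an entire extension $F$ with*
$$\int|F|^2e^{-\psi}(1+|t|^2)^{-2}\le C\int|f|^2e^{-\psi(\cdot,0)},$$
*where $C$ does not depend on $\psi$ or $f$.*

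Let $d\mu=\pi^{-d}\omega^{-2}dz$, a probability measure on $\mathbb C^d$, and write $\|f\|_a=(\int|f|^ad\mu)^{1/a}$ for $a>0$. By the orthogonality of the monomials,
$$f\text{ entire},\quad\int|f|^2\omega^{-k}d\mu<\infty\quad\Longrightarrow\quad f\in\Pi_k . \tag{8}$$
We order $\Gamma$ by the weight $\langle\beta\rangle=\sum_i\beta_i(n+1)^{i-1}$. The *leading term* of an element of $\Pi_n$ is its nonzero term of largest weight.

The next lemma sorts the possible polynomials (7) into few classes. The saving comes from describing $|p|^{1/K}$ by polynomials of the much lower degree $n/K$.

**Lemma 5.2.** *Let $\nu<n$ be a positive integer and $K=n/\nu$. The smooth $p\in\Pi_n$ with $\|p\|=1$ and $|p_{\mathbf n}|\ge c_0$ can be divided into countably many Borel classes $\mathcal C$ with the following properties. Each class has an associated basis $(q_\beta)_{\beta\in\Gamma}$ of $\Pi_n$ with leading terms $e^{-u_\beta}z^\beta$. With $Q=(\sum|q_\beta|^2)^{1/2}$ and $S=\sum u_\beta$,*

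*(a) $u_\beta\ge0$ for all $\beta$, and $u_{\mathbf n}\lesssim1$;*

*(b) the coefficients of every $p\in\mathcal C$ in this basis are $\lesssim1$;*

*(c) $\|Q/p\|_{2/K}\lesssim1$ for every $p\in\mathcal C$;*

*(d) $\sum_{\mathcal C}e^{-\vartheta S}<\infty$ whenever $\vartheta>4(\nu+1)^{2d}/K^2$.*

*Proof.* **Step 1: The classes.** Let $D_0=(\nu+1)^d$. On $\Pi_\nu$ consider the Hermitian form
$$G_p(a)=\int|a|^2|p|^{-2/K}d\mu .$$
It is finite because $p$ is smooth and $K>1$. Since $|p|^{2/K}\le\omega^\nu$, we have $G_p(a)\gtrsim\|a\|^2$.

Round the matrix of $G_p$ to a fixed, sufficiently fine lattice of Hermitian matrices. The result $G$ satisfies $G/2\le G_p\le2G$. A class consists of all $p$ with the same $G$. Define $L\ge0$ by $e^{2L}=\max(1,\|G\|)$. Counting lattice points gives
$$\#\{\mathcal C:L\le x\}\lesssim e^{2D_0^2x}. \tag{9}$$

**Step 2: Approximation of $|p|$.** Let $B^2=\sum|a_i|^2$ for a $G$-orthonormal basis $(a_i)$ of $\Pi_\nu$. For $p\in\mathcal C$ we claim that
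$$\int B^2|p|^{-2/K}d\mu\le2D_0,\qquad|p|\lesssim B^K\ \text{ on }\mathbb C^d. \tag{10}$$
The first bound follows from $G_p\le2G$.

For the second, let $y\in\overline\Delta$ with $p(y)\ne0$. Apply Theorem 5.1 once in each variable, starting with the weight $\frac2K\log|p|$ and adding $2\log(1+|z_i-y_i|^2)$ after the $i$-th step. This gives an entire function $a$ with $a(y)=1$ and $\int|a|^2|p|^{-2/K}d\mu\lesssim|p(y)|^{-2/K}$. By (8), $a\in\Pi_\nu$. Hence $B(y)\gtrsim|p(y)|^{1/K}$.

Other points are brought into $\overline\Delta$ by inversions $z_i\mapsto1/z_i$, combined with reversal of the coefficients. These operations preserve $\mu$ and, since $n=K\nu$, the ratio $|a|/|p|^{1/K}$. This proves (10).

**Step 3: The basis.** The norm $\sup|q|/B^K$ on $\Pi_n$ is $\gtrsim\|q\|$, because $B\lesssim1$ on $\Delta$. By John's theorem it is comparable to a Hermitian norm that dominates $\|\cdot\|$. Orthonormalize the monomials in this norm, in order of increasing weight, to obtain $(q_\beta)$.

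Then $\|q_\beta\|\le1$, so $u_\beta\ge0$. Also $Q\lesssim B^K$. Now (b) and (c) follow from (10). Since only $q_{\mathbf n}$ contains $z^{\mathbf n}$, property (b) gives $c_0\le|p_{\mathbf n}|\lesssim e^{-u_{\mathbf n}}$. This proves (a).

**Step 4: Summability.** We have $e^{2L}\lesssim\int\omega^\nu|p|^{-2/K}d\mu$. By (10), some point $y$ therefore satisfies $B(y)^2\lesssim e^{-2L}\omega(y)^\nu$. After inversions we may assume $y\in\overline\Delta$.

The $a_i$ have bounded coefficients, so $B\lesssim e^{-L}$ on the polydisc of radius $e^{-L}$ about $y$. By Cauchy's estimate, the Taylor coefficient of $q_\beta$ at $y$ of order $\gamma$ is $\lesssim e^{-(K-|\gamma|)_+L}$. The determinant of these Taylor coefficients has modulus $e^{-S}$, since inversions and translations have determinant $\pm1$. Consequently
$$S\ge L\sum_{\gamma\in\Gamma}(K-|\gamma|)_+-C\ge K^2L/2-C .$$
Together with (9), this proves (d). ∎

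For a given class, let $g$ be the largest convex function on $[0,n]^d$ with $g(\beta)\le u_\beta$ on $\Gamma$ and $g(\mathbf n)\le0$. It is nonnegative and piecewise linear, so $g(n\,\cdot)\in\mathcal K$.

**Lemma 5.3.** *Fix $m\ge1$ and $0<\delta\le1/n$. Let $\gamma\in\Gamma$ and $x\in[0,n]^d$ satisfy $|x-\gamma|_\infty\le m-1$. For each class $\mathcal C$ there is $f\in\Pi_n$ with leading term $z^\gamma$ such that*
$$\|f/p\|_{2/(m+K)}\lesssim e^{g(x)+\delta S}\qquad\text{for all }p\in\mathcal C .$$

*Proof.* Let $f$ minimize $N(f)=\int(|f|/Q)^{2/m}d\mu$ among the elements of $\Pi_n$ with leading term $z^\gamma$. A minimizer exists because $N$ is finite, continuous, homogeneous and positive away from $0$. By Hölder's inequality and Lemma 5.2(c), it suffices to prove $N(f)^{m/2}\lesssim e^{g(x)+\delta S}$.

**Step 1: The monomial integral.** Put
$$x'=(1-\delta)x+\delta\mathbf n/2,\qquad b=\mathbf 1-(x'-\gamma)/m\in[0,2]^d .$$
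Then $d\mu\le\prod_i|z_i|^{-2b_i}dz$. Define $Q_0^2=\sum e^{-2u_\beta}|z^\beta|^2$ and
$$N_0=\int\big(|z^\gamma|/Q_0\big)^{2/m}\prod_i|z_i|^{-2b_i}dz .$$
With $|z_i|=e^{y_i}$ and $\Phi(y)=\max_\beta(\beta\cdot y-u_\beta)$, we obtain
$$N_0\le(2\pi)^d\int_{\mathbb R^d}e^{\frac2m(x'\cdot y-\Phi(y))}dy .$$
The definition of $g$ gives $\Phi(y)\ge x\cdot y-g(x)-u_{\mathbf n}$. Testing the vertices of $\Gamma$ gives $\Phi(y)\ge n\sum(y_i)_+-S$. Combining these bounds with weights $1-\delta$ and $\delta$ yields
$$x'\cdot y-\Phi(y)\le g(x)+u_{\mathbf n}+\delta S-\delta n|y|_1/2 .$$
Hence $N_0^{m/2}\lesssim e^{g(x)+\delta S}$. It remains to prove $N(f)\lesssim N_0$.

**Step 2: Deformation to the leading terms.** For $q=\sum c_\kappa z^\kappa\in\Pi_n$ with leading exponent $\beta$, set
$$q^t(z)=\sum_\kappa c_\kappa\,t^{\langle\beta\rangle-\langle\kappa\rangle}z^\kappa .$$
This is a polynomial in $(z,t)$. It is homogeneous if $t$ has weight $1$ and $z_i$ has weight $(n+1)^{i-1}$. Moreover $q^1=q$, and $q^0$ is the leading term of $q$. The function
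$$\psi(z,t)=\Big(2-\frac2m\Big)\log|f^t(z)|+\frac1m\log\sum_\beta|q_\beta^t(z)|^2+2\sum_ib_i\log|z_i|$$
is plurisubharmonic, and $\int|z^\gamma|^2e^{-\psi(z,0)}dz=N_0$.

Theorem 5.1 extends $z^\gamma$ to an entire function $F$ whose weighted integral is $\lesssim N_0$. The weight is invariant under the circle action of our grading. We may therefore replace $F$ by its homogeneous part of weight $\langle\gamma\rangle$. Then $\tilde f=F(\cdot,1)$ equals $z^\gamma$ plus terms of smaller weight.

Choose $t$ with $\frac12\le|t|\le1$ for which the integral over $z$ is $\lesssim N_0$. Rescaling the $z_i$ and using homogeneity gives
$$\int|\tilde f|^2|f|^{-2+2/m}Q^{-2/m}d\mu\lesssim N_0 . \tag{11}$$
Both $|f|$ and $Q$ are $O(\omega^{n/2})$, so (8) shows that $\tilde f\in\Pi_n$. By minimality, Hölder's inequality and (11),
$$N(f)\le N(\tilde f)\lesssim N_0^{1/m}N(f)^{1-1/m}.$$
Thus $N(f)\lesssim N_0$. ∎

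We can now bound the probability of a class. For $0<h<1$ put
$$g_h(\gamma)=\min\{g(x):x\in[0,n]^d,\ |x-\gamma|_\infty\le hn\},\qquad W=\sum_{\gamma\in\Gamma}\big(u_\gamma-g_h(\gamma)\big).$$

**Proposition 5.4.** *Let $\eta=1/(hn+1+K)$ and $0<\delta\le1/n$. The random polynomial (7) satisfies*
$$\mathbb P(p\in\mathcal C)\lesssim e^{-2\eta(W-\delta DS)} .$$

*Proof.* Set $v_\gamma=g_h(\gamma)+\delta S$. Lemma 5.3 with $m=hn+1$ gives polynomials $f_\gamma$ with leading terms $e^{-v_\gamma}z^\gamma$ such that $R=(\sum|f_\gamma|^2)^{1/2}$ satisfies
$$\int_\Delta(R/|p|)^{2\eta}\lesssim1\qquad(p\in\mathcal C). \tag{12}$$
The function $R$ depends only on the class.

Let $\mathbf q(z)=(q_\beta(z))_\beta$, and let $\rho_j(z)$ be the distance from $\mathbf q(z)$ to the span of $\mathbf q(z_1),\dots,\mathbf q(z_{j-1})$. On the event $\{p\in\mathcal C\}$, (7) and Lemma 5.2(b) give $|p|\lesssim\rho_j$ for $j\le D-1$. By (12), on this event
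$$Y_j:=\int_\Delta(R/\rho_j)^{2\eta}\le C_1 .$$
Each $Y_j$ depends only on $z_1,\dots,z_{j-1}$. Bound the indicator of $\{p\in\mathcal C\}$ by $\prod_j1_{\{Y_j\le C_1\}}$, and integrate over $z_{D-1},\dots,z_1$ in turn. This yields
$$\mathbb E\Big[1_{\{p\in\mathcal C\}}\prod_{j<D}\Big(\frac{R(z_j)}{\rho_j(z_j)}\Big)^{2\eta}\Big]\le C_1^{D-1}. \tag{13}$$

Let $P(z)$ be the determinant of the monomials at $z_1,\dots,z_{D-1},z$. It is a multiple of $p$. The product $\prod\rho_j(z_j)$ is the norm of the vector of maximal minors of $(q_\beta(z_j))$. Up to signs, these minors are the coefficients of $e^{-S}P$ in the basis $(q_\beta)$. So on our event
$$\prod_j\rho_j(z_j)\lesssim e^{-S}\|P\| .$$
On the other hand, Hadamard's inequality for $(f_\gamma(z_j))_{\gamma\ne\mathbf n}$ and $v_{\mathbf n}\ge0$ give
$$\prod_jR(z_j)\ge e^{-\sum v_\gamma}|P_{\mathbf n}|\ge c_0\,e^{-\sum v_\gamma}\|P\| .$$
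Since $S-\sum v_\gamma=W-\delta DS$, the assertion follows from (13). ∎

*Proof of Theorem 1.1.* Fix $0<s_0<\Theta$ and put $s=s_0n^{d-1}$. By Proposition 3.1 and Markov's inequality, it suffices to show that $\mathbb E\,\kappa(\mathcal U)^s<\infty$ for large $n$.

**Step 1: Parameters.** Choose $\lambda\in(s_0,\Theta)$, and then $h<1$ as in Lemma 2.2. Choose $\nu$ so large that
$$\tau+\frac1\nu<\frac\alpha{s_0},\qquad c_1:=\frac1{h+2/\nu}-\frac{s_0}{\lambda h}>0 .$$
None of these numbers depends on $n$. Since $\ell/n^d\to\alpha$, for large $n$ we have
$$\frac\ell s\ge\tau n+1+K,\qquad\eta\ge\frac1{n(h+2/\nu)},\qquad\frac{c_1h}n>\frac{4(\nu+1)^{2d}}{K^2}. \tag{14}$$
Fix such an $n$, large enough also for Lemma 2.2. That lemma and (3) give, for every class,
$$W\ge\lambda hn^d\,g(\tau\mathbf n),\qquad W\ge hS. \tag{15}$$

**Step 2: One class.** Apply Lemma 5.3 with $\gamma=0$, $x=\tau\mathbf n$ and $m=\tau n+1$. Here necessarily $f=1$. The first inequality in (14) then gives
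$$\Big(\int_\Delta|p|^{-2s/\ell}\Big)^\ell\lesssim e^{2s(g(\tau\mathbf n)+\delta S)}\qquad(p\in\mathcal C).$$
By Proposition 5.4, the class contributes $\lesssim e^{2X}$ to the expectation in Lemma 4.2, where
$$X=s\,g(\tau\mathbf n)-\eta W+\delta(s+D)S .$$
By (14) and (15),
$$X\le-\frac{c_1W}n+\delta(s+D)S\le-\frac{c_1hS}{2n},$$
provided $\delta$ is small enough. The choice of $\delta$ does not depend on the class.

**Step 3: Summation.** The series $\sum_{\mathcal C}e^{-c_1hS/n}$ converges, by Lemma 5.2(d) and the last inequality in (14). Lemmas 4.2 and 4.1 now give $\mathbb E\,\kappa(\mathcal U)^s<\infty$. ∎

## 6. Evaluation of the Limit

Let $d\ge2$, and let "decreasing" mean nonincreasing in each variable. Call a set $A\subset[0,1]^{d-1}$ of volume $1/d$ *admissible* if every bounded decreasing function $f\ge0$ satisfies
$$\int_{[0,1]^{d-1}\setminus A}f\ \ge\ \frac1d\sum_{i=1}^{d-1}\int_{x_i=1}f . \tag{16}$$
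The cube $[0,a]^{d-1}$ with $a=d^{-1/(d-1)}$ is admissible. To see this, write the points of its complement as $\rho x$, with $a<\rho\le1$ and $x$ on a face $x_i=1$. Then use $f(\rho x)\ge f(x)$ and $\int_a^1\rho^{d-2}d\rho=1/d$.

**Lemma 6.1.** *Let $A$ be admissible, and put $H(m)=d\int_A(m-\sum x_i)_+dx$ and $e_A=\int_A\sum x_i\,dx$. Then*
$$\Lambda_d(\tau)\ge\inf_{d\tau<m\le d}\frac{H(m)}{m-d\tau}.$$
*In particular, $\Lambda_d(\tau)\ge(1-e_A)/(1-\tau)$ for $\tau\ge e_A$.*

*Proof.* Let $u\in\mathcal K$ be symmetric with $u(\tau\mathbf 1)=1$. By (4), $u\ge w(m-\sum x_i)_+$, where $m=d\tau+1/w\le d$.

Rearrange $u$ decreasingly on every line parallel to the first axis. This preserves membership in $\mathcal K$, because the lengths of the parallel sections of the epigraph form a concave function. It does not increase $\int|\partial_1u|$. It also does not increase the other terms of $J$, because rearrangement is an $L^1$ contraction. Since rearrangement preserves order, the lower bound for $u$ survives, as does monotonicity in any other variable. Treating each variable in turn, we may assume that $u$ is decreasing. Then
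$$J(u)=\sum_j\int_{x_j=0}u-\sum_i\int_{x_i=1}u .$$

A point of the face $x_i=1$ has the form $(1-\rho)\mathbf 1+\rho\tilde x$, where $\tilde x_i=1$ and $\tilde x_j=0$ for some $j\ne i$. By convexity, the value of $u$ there is at most $\rho u(\tilde x)$. Hence
$$\int_{x_i=1}u\le\frac1d\sum_{j\ne i}\int_{x_i=1,\,x_j=0}u . \tag{17}$$
Applying (16) on each face $x_j=0$ gives $J(u)\ge wH(m)=H(m)/(m-d\tau)$.

For the last assertion, note that $H(m)\ge m-de_A$. If $\tau\ge e_A$, the ratio $(m-de_A)/(m-d\tau)$ is smallest at $m=d$. ∎

*Proof of Theorem 1.2.* (a) Take $A=[0,a]^{d-1}$. Then $H$ is convex, and $H(m)=m^d/(d-1)!$ for $m\le a$. Suppose that $m_*=d^2\tau/(d-1)\le a$. The tangent to $H$ at $m_*$ vanishes at $d\tau$, so
$$\Lambda_d(\tau)\ge H'(m_*)=\frac{d\,m_*^{d-1}}{(d-1)!}.$$
A multiple of $(m_*-\sum x_i)_+$ attains this bound. Thus $\alpha=\tau\Lambda_d(\tau)=(d-1)m_*^d/d!$, and eliminating $m_*$ proves (a).

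(b) The range $\alpha\le1/8$ is covered by (a). For $A=[0,\frac12]$ we have $e_A=1/8$. The function
$$u(x)=\max\{1-x_2,\ (1-x_1)/2\}$$
has $J(u)=7/8$ and $u(\tau\mathbf 1)=1-\tau$. Therefore $\Lambda_2(\tau)=\frac7{8(1-\tau)}$ for $\tau\ge1/8$. By (1), this means $\Theta_2(\alpha)-\alpha=7/8$ for $\alpha\ge1/8$.

(c) Put $c=(4-\sqrt2)/3$, $b=c-\frac23$ and
$$A=\{x\in[0,\tfrac23]^2:x_1+x_2\le c\}.$$
Then $|A|=1/3$ and $e_A=e_3$. Up to null sets, the complement of $A$ consists of the strip $[\frac23,1]\times[0,b]$, its mirror image, and $A'=\{x\in[b,1]^2:x_1+x_2\ge c\}$.

We check that $A$ is admissible. The two sides of (16) agree for constants. By the layer cake formula, it suffices to show that every upward closed set, meeting the edges $x_i=1$ in lengths $l_1,l_2$, has area at most $(l_1+l_2)/3$ outside $A$. Such a set lies in a corner rectangle with sides $l_1,l_2$. The two strips have width $1/3$, so we may assume $l_1,l_2\le1-b$. With $l=l_1+l_2$, the area in question is then at most
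$$l^2/4-(l-2+c)_+^2/2 .$$
This is at most $l/3$ when $l\le4/3$. When $l\ge4/3$ it equals $l/3-\big(l/2-(1+\sqrt2)/3\big)^2$. Hence $A$ is admissible.

With $y=\mathbf 1-x$, define
$$u=\max\Big\{y_1+y_2+y_3,\ \max_{i\ne j}\big(\tfrac43y_i+y_j\big),\ (3-c)\max_iy_i\Big\}.$$
This function is homogeneous in $y$, so (17) is an equality. On the face $x_3=0$ it equals $3-x_1-x_2$ on $A$, equals $\frac73-\min(x_1,x_2)$ on the strips, and is constant on $A'$. So (16) is an equality as well. Thus $J(u)=H(3)=3(1-e_3)$, while $u(\tau\mathbf 1)=3(1-\tau)$. By Lemma 6.1, $\Lambda_3(\tau)=(1-e_3)/(1-\tau)$ for $\tau\ge e_3$, and (1) gives (c). ∎

REMARKS: 1. Theorem 1.1 remains true for independent points whose densities are bounded above and away from zero, since this changes probabilities only by constant factors.

2. The tail is taken before the degree grows, and we give no quantitative bounds on the constants $c,C$ in Theorem 1.1. We have not determined the leading term when $r-D=o(D)$, nor a closed form for $\Theta_d$, $d\ge3$, outside the ranges in Theorem 1.2.
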